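# Sending a Message Past an Omniscient but Unreliable Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice has an $L$-bit message for Bob. They share a half-duplex binary channel on which an adversary attempts an unknown finite number $T$ of bit flips. The adversary sees every transmission and knows both players' random bits in advance, but each attempt fails independently with a known probability $\epsilon$. Aggarwal, Dani, Hayes and Saia suggested that their algorithm for private channels can withstand an omniscient adversary whose flips sometimes fail.

We determine the optimal number of channel steps. For large $L$, $0<\epsilon\le 1/2$ and error probability $\delta\le 1/L$, it is
$$L+\Theta\Big(T\log\big(2+\tfrac LT\big)+\tfrac T\epsilon+\kappa\log\log\big(4+\tfrac L\kappa\big)\Big),\qquad \kappa=\frac{\log(1/\delta)}{\epsilon}.$$
In particular, for fixed $\epsilon$, $\delta=1/L$ and $T=0$, the optimal overhead is $\Theta(\log L\log\log L)$, so no algorithm retains the $O(\log L)$ overhead available on private channels. In the same regime, the optimum is $\Theta(\log^2L)$ if noiseless runs must follow a fixed speaking order, and $\Theta(\log L)$ if the adversary learns random bits only when they are generated. Our upper bounds place no limit on local computation.

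## 1 Introduction

How much protection do two players gain from an attacker's occasional mistakes? Suppose that Alice is sending a message to Bob, and neither has a bound on the number of corruptions. An adversary that sees the channel and flips bits reliably can impersonate each player to the other [2, Theorem 6.1]. Algorithms for an unknown number of flips therefore assume a private channel. Under that assumption, Aggarwal, Dani, Hayes and Saia [1] send $L$ bits past $T$ flips, with error probability $\delta$, at cost
$$L+O\big(T+\min(T+1,L/\log L)\log(L/\delta)\big).\tag{1}$$

In their conclusion they ask about stronger adversaries. They suggest that their algorithm tolerates a completely omniscient one, provided that each flip succeeds only with probability $1-\epsilon$.

We determine what is achievable in this setting. An adversary is *omniscient* if it knows all random bits in advance, and *watchful* if it learns each one when it is generated. Both kinds see the message and the channel. An algorithm is *rigid* if its speaking order is fixed as long as no bit is flipped. Its *overhead* is the number of channel steps beyond $L$. Section 1.2 gives precise definitions. Write
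$$\kappa=\frac{\log(1/\delta)}{\epsilon},\qquad \Phi=T\log\Big(2+\frac LT\Big)+\frac T\epsilon,$$
with $\Phi=0$ when $T=0$.

**Theorem 1.1.** *Let $L$ exceed a suitable absolute constant, and let $0<\epsilon\le1/2$, $0<\delta\le1/L$ and $T\ge0$. Among algorithms with error at most $\delta$ against every finite number of attempts, the least overhead against $T$ attempts is:*

1. *$\Theta\big(\Phi+\kappa\log\log(4+L/\kappa)\big)$ for omniscient adversaries;*
2. *$\Theta\big(\Phi+\kappa\log(2+L/\kappa)\big)$ for omniscient adversaries and rigid algorithms;*
3. *$\Theta(\Phi+\kappa)$ for watchful adversaries.*

*The implied constants are absolute. Each upper bound is attained by one algorithm that is given $\epsilon$ and $\delta$, in which neither player knows $T$ and Bob does not know $L$. The algorithms for parts 1 and 2 are deterministic. The lower bounds apply to randomized algorithms designed for the given $L$ and $T$, and also hold for the expected number of steps.*

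The noiseless case already separates the three settings. Fix $\epsilon$ and $c\ge1$, and take $\delta=L^{-c}$ and $T=0$. The three overheads are
$$\Theta(\log L\log\log L),\qquad\Theta(\log^2L),\qquad\Theta(\log L).$$
The known-length algorithm of [1] takes $L+O(\log L)$ steps here. So if "completely omniscient" includes future random bits, neither that algorithm nor any other of the same speed can keep error $\delta$. Section 5 extends this conclusion to every fixed $\epsilon\in(0,1)$. If future random bits are hidden, part 3 meets the bound (1) for fixed $\epsilon$ and $\delta\le1/L$, using a different algorithm.

The double logarithm comes from timing. An omniscient adversary must be forced to make about $\kappa$ specified flips in order to forge a message. This calls for about $\kappa\log(L/\kappa)$ check bits. However, the players can compare check bits without sending them. While Alice transmits later data, she pauses at times determined by her check bits, and Bob sends short pulses at times determined by his. A pulse placed $m$ steps from the end compares about $\log(m/\kappa)$ bits at constant cost. Covering the whole message then takes $\Theta(\kappa)$ pulses at each of $\log\log(L/\kappa)$ scales. Our main lower bound shows that no algorithm can save more than a constant factor on this count.

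### 1.1 Related Work

**Unknown Noise.** The closest work is [1], which builds on the model of Dani et al. [2]. We take from these papers the treatment of silence, termination by detecting silence, and the use of slowly growing rounds. Fargion, Gelles and Gupta [3] simulate any $N$-bit protocol with $O(N+T)$ bits and exponentially small error, for oblivious flips. Gelles and Iyer [4] allow non-oblivious noise, but only erasures. We know of no earlier bounds on the overhead for the adversary proposed in [1].

**Keyless Authentication.** It is known that an attacker's imperfect control of a channel can replace a secret key. This idea underlies integrity codes [5], the authentication capacity of Kosut and Kliewer [6], and the Gaussian codes of Graves et al. [7]. Bakshi et al. [8] treat adversaries that observe the transmission. Under non-overwritability conditions, they obtain positive rate with deterministic codes, and full capacity by following the message with a randomized tag. In these works the receiver may give up on detecting an attack. Our players must finish, and our bounds resolve terms that do not affect the rate.

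**Half-Duplex Channels.** Kramer [9] used the schedule of sending and listening to carry information over relay channels. Ghaffari, Haeupler and Sudan [10] showed that an adaptive speaking order improves noise resilience. In the half-duplex model of Hoover et al. [11] with adversarial silent rounds, equality of $n$-bit strings needs $n+1$ rounds [12, 13]. Our equality test is cheap because it runs alongside a transmission that is needed anyway.

**Other Tools.** Lemma 4.2 is a probabilistic version of the classical volume bound [14]. Lemma 4.3 uses symmetrization, as for arbitrarily varying channels [15]. We reconcile nearby strings by graph colouring, as in Orlitsky [16], and we use the alternating-bit protocol [17].

### 1.2 Formal Model

*Initial state.* Alice holds $M\in\{0,1\}^L$. Both players know $\epsilon$ and $\delta$, and they have independent random tapes. Local computation is free. Bob gives his output when he terminates.

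*Channel steps.* In each synchronous step, each player who is still running either sends a bit or listens. A sender hears nothing. If exactly one player sends, that bit is the *default bit* of the step.

*Silence on the channel.* A step is silent if nobody sends. As in [1, 2], the adversary chooses the default bit in the first step of each maximal silent run at no cost. We call this a *free bit*. In each later step of the run, the default is the bit delivered in the previous step.

*The adversary.* After seeing the players' actions in a step, the adversary may attempt to flip the default bit. The attempt succeeds with probability $1-\epsilon$, independently of the tapes and the past, and the adversary then learns the outcome. All listeners receive the resulting bit. A *$T$-adversary* makes at most $T$ attempts in every execution.

*Error and cost.* An algorithm has *error $\delta$* if, for every $M$, every finite $T$ and every $T$-adversary, both players terminate and Bob outputs $M$ with probability at least $1-\delta$. It has *overhead $r$ against $T$ attempts* if, for every $M$ and every $T$-adversary, this happens by step $L+r$ with probability at least $1-\delta$. The cost in [1] is stated in bits sent. We also count silent steps, since otherwise the message could be encoded for free in the length of a pause.

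*Rigidity.* An algorithm is rigid if, once $L$ and the tapes are fixed, each player sends, listens and terminates at the same steps in all executions without flips. The known-length algorithm of [1] is rigid.

### 1.3 Paper organization

Section 2 describes the algorithm for part 1 of Theorem 1.1, and Section 3 analyzes it. Section 4 contains the lower bounds and can be read independently. Section 5 gives the other two algorithms and completes the proof. Section 6 lists open problems.

## 2 The Algorithm

Alice sends the message without error correction, in pieces of rapidly decreasing length. The players repair each piece over a slow, reliable link. They verify the repair while the next piece is being sent.

### 2.1 Notation

Logarithms are to base 2. An *alternation* of a string is a pair of adjacent unequal bits. Let $d$ be the least multiple of 20 that is at least $C\kappa$, where $C$ is a large absolute constant. Thus $\epsilon d\ge C\log(1/\delta)\ge C\log L$. Put $\gamma=\epsilon/64$ and $D=\lceil\delta^{-3}\rceil$.

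*Balls and colours.* Let $V(n,t)$ be the size of a Hamming ball of radius $t$ in $\{0,1\}^n$. We use $(n/t)^t\le V(n,t)\le(3n/t)^t$ for $1\le t\le n$, and $V(d,d/4)\le2^{0.82d}$. Greedy colouring gives a map $\chi_t$ on $\{0,1\}^n$ with at most $V(n,t)$ values, under which distinct strings at distance at most $t$ get different colours.

*Rounds and packets.* Round $j$ consists of two *slots*, each of $b_j=2d\lceil j/D\rceil$ steps. Fix a code $\mathcal C\subseteq\{0,1\}^d$ of size $2^{d/10}$ and minimum distance at least $d/4$, whose words all have at least $d/4$ alternations. It can be chosen greedily, because at most $2\cdot2^{0.82d}$ words have too few alternations and each choice excludes at most $2^{0.82d}$ more.

A *packet* is a word of $\mathcal C$ repeated to fill a slot. It carries $d/10$ bits, including a constant-size header. A listener *accepts* a packet if the string heard is within distance $\gamma b_j$ of it.

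*The link.* In an *exchange round*, Alice sends a request packet in the first slot and listens in the second. Except during tests that he has joined (defined below), Bob listens for a packet in every first slot. If he accepts a request, he sends a reply packet in the second slot. Otherwise he continues to listen. He records everything he hears.

Alice repeats each request until she accepts a reply. Requests carry an alternating sequence bit, and Bob answers a duplicate by repeating his last reply. As long as no packet is forged, this gives a reliable *link*. An $m$-bit message in either direction takes $O(1+m/d)$ completed exchanges.

*Bursts.* To send at most $L$ bits as a *burst*, Alice pads them with zeros to a whole number of rounds and cuts the result into $d$-bit blocks. She XORs every block with one common *mask* and transmits the result in both slots of these rounds. She chooses the mask so that every masked block is at distance at least $d/4$ from $\mathcal C$. Such a mask exists because there are at most $L+1$ distinct blocks, each of which excludes at most $2^{0.92d}$ masks.

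*Candidates.* Fix integers $\ell,n$ with $64\le\ell\le L$ and $n\le\min(L,d2^\ell)$. For $s\ge0$, let $t_s$ be the largest $t\le n$ with $\log V(n,2t)\le2^sd$.

Suppose Alice has $x\in\{0,1\}^n$ and Bob has a noisy copy $y$. At most one string $\hat x$ within distance $t_s$ of $y$ satisfies $\chi_{2t_s}(\hat x)=\chi_{2t_s}(x)$. If it exists, we call it the *$s$-candidate* and call $e=\hat x\oplus y$ its *correction*. The colour and the correction each fit in $2^sd$ bits. If $\operatorname{dist}(x,y)\le t_s$, the candidate is $x$.

*Fingerprints.* The players check a candidate by comparing $F(x,e)$ with $F(\hat x,e)$, for a fixed function $F$. The second argument matters: without it, Bob's decoder could repair the adversary's failed flips and complete a forgery on its behalf.

Call $y$ *$s$-misleading for $x$* if its $s$-candidate exists, differs from $x$, and satisfies $F(\hat x,e)=F(x,e)$.

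**Lemma 2.1.** *There is a function $F$ with $5d\ell$-bit values such that, for all $x$ and all $s\le\ell$:*

1. *every $s$-misleading string is at distance more than $d$ from $x$;*
2. *every ball of radius $d$ contains fewer than $4L$ $s$-misleading strings.*

*Proof.* Let $F(u,e)=(\chi_{2d}(u),G(u,e))$, where $G$ is a uniformly random function with $2d\ell$-bit values. The first component fits in $3d\ell$ bits, since $V(n,2d)\le(3\cdot2^{\ell-1})^{2d}$.

If $y$ is $s$-misleading, then $x$ and $\hat x$ agree under both $\chi_{2t_s}$ and $\chi_{2d}$. Their distance therefore exceeds $2\max(t_s,d)\ge t_s+d$. Since $\operatorname{dist}(y,\hat x)\le t_s$, part 1 holds for every $G$.

For part 2, fix $x$, $s$ and a ball, and condition on $G(x,\cdot)$. Candidates do not depend on $G$. Distinct strings $y$ give distinct pairs $(\hat x,e)$, because $y=\hat x\oplus e$. So, among strings with $\hat x\ne x$, the events $G(\hat x,e)=G(x,e)$ are independent, each of probability $2^{-2d\ell}$. The ball has at most $(3\cdot2^\ell)^d\le2^{2d\ell-1}$ points. Hence $4L$ of these events occur with probability at most $2^{-4L}$. There are at most $4^n(\ell+1)\le2^{3L}$ choices of $x$, $s$ and the ball, so some $G$ works for all of them. ∎

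*Tests.* Suppose also that 4 divides $\ell$, and let $q=2^{\ell/4}$. Encode fingerprints as words in $\{1,\dots,q\}^{80d}$ at pairwise distance at least $40d$. A greedy choice supplies at least
$$q^{80d}/(2^{80d}q^{40d})=2^{10d\ell-80d}\ge2^{5d\ell}$$
such words.

A *test* begins with one round in which Alice sends an announcement packet in the first slot and expects no reply. Bob *joins* the test if he accepts this packet. Alice then sends a burst of $160dq$ data bits. The steps allotted to these bits form $80d$ consecutive *lanes*, each consisting of $q$ *cells* of two steps.

The encoding of $F(x,e)$ selects *Alice's cell* in each lane. The encoding of $F(\hat x,e)$ selects *Bob's cell*, whether or not he has joined. Alice listens in her cells, omitting the data bits allotted to them. If Bob has joined, he sends $01$ in his cells and listens elsewhere. The test *passes* if Alice hears $01$ in all but at most $20\epsilon d$ of her cells.

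### 2.2 Algorithm overview

Cut $M$ into consecutive pieces $x_I,x_{I-1},\dots,x_5$, where $I\ge5$,
$$|x_i|=d\,2^{2^i}\quad(5\le i<I),\qquad 1\le|x_I|\le d\,2^{2^I}.$$
The lengths are determined by $L$ and $d$. We have $I=O(\log\log(4+L/\kappa))$, and $2^I\le2\log L$ if $I\ge6$. Stage $i$ uses the tools above with $\ell=2^i$ and $n=|x_i|$.

**Algorithm 1.** Everything except bursts and tests is sent over the link.

1. Alice sends $L$. If $I=5$, go to step 4.
2. Alice sends $x_I$ as a burst, followed by its report. Bob assembles a copy $y_I$.
3. For each *stage* $i=I,\dots,6$:
   - For each *epoch* $s=0,1,2,\dots$:
     - Alice sends $\chi_{2t_s}(x_i)$. If $y_i$ has no $s$-candidate, Bob says so and the epoch ends. Otherwise he sends the correction $e$ of the candidate $\hat x$.
     - If $2^s<\ell$, they run up to $2^s$ tests, each carrying the next unsent bits of $x_{i-1}$. If $2^s\ge\ell$, Bob sends $F(\hat x,e)$ and Alice compares it with $F(x_i,e)$.
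     - As soon as a test passes or the comparison succeeds, Alice tells Bob to *adopt* $\hat x$, and the epochs end.
   - If $i>6$, Alice sends the rest of $x_{i-1}$ as a burst, followed by the reports of all bursts of $x_{i-1}$. Bob assembles $y_{i-1}$.
4. Alice sends all of $x_5$, and then the request DONE. She terminates on accepting the reply.
5. After accepting DONE, Bob keeps answering duplicates. When a first slot has at most $\gamma b_j$ alternations, he outputs the adopted pieces followed by $x_5$, and terminates.

The *report* of a burst gives its first round and its mask. For a test, it also gives the epoch and the at most $320d$ data bits allotted to either player's cells. Bob assembles a copy by unmasking his recording and inserting the reported bits. Lemma 3.1 shows that both players can identify all the cells.

There is always enough data to carry the tests. Stage $i$ has fewer than $\ell$ of them, and $160dq\ell\le d2^{\ell/2}=|x_{i-1}|$ for $\ell\ge64$.

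### 2.3 Example Run

Suppose $I\ge7$ and the adversary flips more than $t_0$ but at most $t_1$ bits of $x_I$, so that Bob's first candidate is wrong. A typical run continues as follows.

1. In epoch 0, Bob reports the correction of the wrong candidate.
2. Alice begins sending $x_{I-1}$ in a test. At least half of Bob's pulses miss her cells, and the test fails.
3. In epoch 1, a longer colour gives Bob the right candidate. His pulses now meet her cells, and he adopts $x_I$.
4. Alice finishes $x_{I-1}$ and reports the bits lost in the two tests. The next stage begins.

Each test has added only $O(d)$ steps, although it compared fingerprints of $5d\ell$ bits.

## 3 Analysis

We consider three bad events.

1. *Packet error.* A player accepts a packet that the other did not send in that slot, or Bob terminates on a slot in which Alice sent a packet.
2. *False pass.* A test passes although the two fingerprints differ.
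3. *Misleading copy.* Bob assembles a copy $y_i$ that is $s$-misleading for $x_i$, for some $s\le2^i$.

We use the Chernoff bound in the following form. Suppose each trial in an adaptive sequence succeeds with conditional probability at least $\epsilon$. Then
$$\Pr[\text{at least }m\text{ trials occur and at most }\epsilon m/2\text{ succeed}]\le\exp(-\epsilon m/8).\tag{2}$$

### 3.1 Correctness and Termination

**Lemma 3.1.** *Until the first bad event, the link is reliable, every adopted piece is correct, and each $y_i$ differs from $x_i$ only at bits flipped by the adversary. Every epoch $s$ of stage $i$ satisfies $s\le2^i$ and $2^s\le2L$.*

*Proof.* Without packet errors, packets can be lost but not altered or invented. So the alternating-bit protocol is reliable. Also, during a burst Bob sends only in his cells of a test that he has joined.

If $2^s\ge\max(\ell,n/d)$, then $t_s=n$, the candidate is correct, and the direct comparison succeeds. This gives both bounds on $s$.

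The rest follows by induction on the stages. Adoption implies equal fingerprints, since there is no false pass. As $y_i$ is not misleading, the adopted candidate is $x_i$. Bob now knows $x_i$ and all the corrections he sent, so he can compute Alice's cells in every test of the stage. Alice recovers $y_i$ from $x_i$ and the last correction. From it she obtains all earlier candidates, and hence Bob's cells. The reports therefore supply the bits in all these cells correctly. Every other bit of the next copy was sent while Bob was listening. ∎

#### 3.1.1 Packet Error

**Lemma 3.2.** *Given any history without a bad event, the next slot, of length $b$, has a packet error with probability at most $2\exp(-\epsilon b/128)$.*

*Proof.* In each case below, an error requires at least $b/16$ trials with at most $2\gamma b=\epsilon b/32$ successes, so (2) applies.

The first halves of distinct packets differ in at least $b/8>2\gamma b$ positions. Hence after half the slot, at most one packet $P$ can still be accepted. Condition on that half, and suppose the other player is not sending $P$. There are two possibilities.

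*The other player is sending a different packet or a burst.* Each of its blocks differs from the corresponding block of $P$ in at least $d/4$ positions. In a test, Alice listens in at most $d/q+4\le d/8$ positions of a block. So the second half contains at least $b/16$ steps in which a bit different from that of $P$ is sent. Each such bit arrives unchanged with conditional probability at least $\epsilon$. Acceptance allows this at most $\gamma b$ times.

*The slot is silent.* The second half of $P$ has at least $b/8$ alternations. At each of them, the second bit heard repeats the first with conditional probability at least $\epsilon$. A repetition forces a disagreement with $P$ in one of the two positions. Acceptance therefore allows at most $2\gamma b$ repetitions.

It remains to bound early termination. Let Alice send a packet $P$, which has at least $b/4$ alternations, and let Bob hear $w$. Call a step $t\ge2$ *exposed* if $P_t\ne w_{t-1}$. An exposed step produces an alternation of $w$ with conditional probability at least $\epsilon$. If $P_t\ne P_{t-1}$ and $w_{t-1}=w_{t-2}$, then $t-1$ or $t$ is exposed. So if $w$ has at most $\gamma b$ alternations, at least $(b/4-1-\gamma b)/2\ge b/16$ steps were exposed. ∎

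#### 3.1.2 False Pass

**Lemma 3.3.** *Before any bad event, a test with unequal fingerprints passes with conditional probability at most $\exp(-5\epsilon d)$. A test with equal fingerprints fails only if at least $\epsilon d/32$ bits are flipped during it.*

*Proof.* With unequal fingerprints, at least $40d$ of Alice's cells are silent, whether or not Bob joins. In each, she hears two equal bits with conditional probability at least $\epsilon$. Now apply (2).

With equal fingerprints, failure requires either more than $\gamma b_j\ge\epsilon d/32$ flips in the announcement, or flips in more than $20\epsilon d$ cells. ∎

#### 3.1.3 Misleading Copy

The adversary may change its target whenever a flip fails. We handle this by looking only at its last $d$ successful flips.

**Lemma 3.4.** *Fix $x\in\{0,1\}^n$ and $s\le\ell$. Let $y$ be a random string whose bits satisfy $\Pr[y_t\ne x_t\mid y_1,\dots,y_{t-1}]\le1-\epsilon$. Then $y$ is $s$-misleading for $x$ with probability at most $4L^2\exp(-\epsilon d)$.*

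*Proof.* For $0\le t<n$, let $z^t=y_1\cdots y_t\,x_{t+1}\cdots x_n$. If $y$ is misleading, then $\operatorname{dist}(x,y)>d$ by Lemma 2.1, so $\operatorname{dist}(z^t,y)=d$ for some $t$.

Fix $t$ and condition on $y_1,\dots,y_t$. Fewer than $4L$ misleading strings extend this prefix and lie at distance $d$ from $z^t$. Reaching any one of them requires errors in $d$ specified later positions, which has probability at most $(1-\epsilon)^d$. Sum over these strings and over the $n\le L$ values of $t$. ∎

### 3.2 Probability of Failure

**Lemma 3.5.** *A bad event occurs with probability at most $\delta$.*

*Proof.* We bound the probability that each type occurs first. Lemma 3.2 bounds the contribution of packet errors by $4D\sum_{a\ge1}\exp(-a\epsilon d/64)$. There are at most $4\log L$ tests, so false passes contribute at most $4\log L\cdot\exp(-5\epsilon d)$.

For misleading copies, define a string $\tilde y_i$ bit by bit, in order of transmission. If a bit of $x_i$ is sent before any bad event and outside both players' cells, use the unmasked bit that Bob hears. Otherwise use the correct bit. Cells are determined before their burst begins, so $\tilde y_i$ satisfies the hypothesis of Lemma 3.4. If Bob assembles $y_i$ with no earlier bad event, then $y_i=\tilde y_i$. Summing over $i$ and $s$ gives $O(L^3)\exp(-\epsilon d)$.

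Since $\epsilon d\ge C\log(1/\delta)$ and $L\le1/\delta$, each of the three terms is at most $\delta/3$ for large $C$. ∎

### 3.3 Cost to the algorithm

**Lemma 3.6.** *If no bad event occurs and at most $T$ bits are flipped, both players terminate within $L+O(\Phi+dI)$ steps.*

*Proof.* Call a round *wasted* if it is an exchange round in which Alice accepts no reply, or if Alice has already terminated and Bob does not terminate in it. A wasted round $j$ contains more than $\gamma b_j$ flips. So wasted rounds take at most $2T/\gamma$ steps in all. Together with Lemma 3.1, this shows that both players terminate, say within exactly $R$ rounds.

Let $S_i$ be the last epoch of stage $i$. That stage has fewer than $2^{S_i+1}$ tests. Its link traffic consists of $O(2^{S_i})$ messages with $O(2^{S_i}(d+\log R))$ bits in total. Here we use that a fingerprint is sent only when $2^s\ge\ell$.

Rounds filled entirely with burst data take at most $L$ steps, and each burst has at most one other round. The link messages $L$ and $x_5$ have $O(d)$ bits. So the number of remaining non-wasted rounds is
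$$O\Big(\big(1+\tfrac{\log R}{d}\big)\big(1+\textstyle\sum_i2^{S_i}\big)\Big).\tag{3}$$

**Case I: $R>D$.** By (3) and Lemma 3.1, there are $O(L^2\log R)$ non-wasted rounds. Since $R>L^3$ and $L$ is large, this is at most $R/2$. Hence at least $R/4$ wasted rounds have index $j>R/4$, and each has $b_j\ge b_R/4$. It follows that $T\ge\gamma Rb_R/16$. The total time is at most $2Rb_R=O(T/\epsilon)$.

**Case II: $R\le D$.** Every round has $4d$ steps, and $\log R=O(d)$. By (3), the total time is
$$L+O\Big(T/\epsilon+d+\sum_i2^{S_i}d\Big).$$
Put $E_i=\operatorname{dist}(x_i,y_i)$, so that $\sum_iE_i\le T$. If $S_i\ge1$, epoch $S_i-1$ failed for one of two reasons.

- If $E_i>t_{S_i-1}$, the definition of $t_s$ gives $2^{S_i-1}d<\log V(|x_i|,2E_i)$.
- Otherwise the candidate was correct, so the epoch had $2^{S_i-1}$ failed tests with equal fingerprints. By Lemma 3.3, it contained at least $2^{S_i}\epsilon d/64$ flips.

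A product of Hamming balls lies inside the ball whose radius is the sum of their radii. Thus $\prod_iV(|x_i|,2E_i)\le V(L,2T)$, and
$$\sum_i2^{S_i}d\le dI+2\log V(L,2T)+64T/\epsilon=O(dI+\Phi).\qquad∎$$

Lemmas 3.1, 3.5 and 3.6 give the first upper bound.

**Theorem 3.7.** *Under the assumptions of Theorem 1.1, Algorithm 1 has error at most $\delta$ against omniscient adversaries. For every $T$, its overhead is $O(\Phi+\kappa\log\log(4+L/\kappa))$.*

## 4 Lower Bounds

In this section $M$ is uniformly random, $L\ge10^4$, and the algorithm has error $\delta\le1/L$. For an integer $r\ge0$, call the algorithm *$(T,r)$-fast* if, against every $T$-adversary, Bob outputs $M$ by step $L+r$ with probability at least $9/10$. Overhead $r$ against $T$ attempts implies this property. A $(T,r)$-fast algorithm is also $(0,r)$-fast.

### 4.1 Counting Bob's Views

Let $H$ be the string of bits that Bob hears before terminating. Let $Q$ be the conditional probability of the observed value of $H$, given $M$ and the tapes.

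**Lemma 4.1.** *For every adversary and every $a\ge0$,*
$$\Pr\big[\text{Bob outputs }M\text{ and }|H|\le L+\log(1/Q)-a\big]\le2^{-a}.$$

*Proof.* Fix the tapes. The possible values of $H$ form a prefix-free set, and each determines Bob's output. A value $h$ that contributes to the event contributes probability $2^{-L}Q\le2^{-|h|-a}$. Sum using Kraft's inequality. ∎

This also lets us treat expected time. Suppose the expected number of steps is at most $L+r$ against every $T$-adversary. Let $N$ be Bob's termination time and $A$ the event that he outputs $M$. Since $Q\le1$, Lemma 4.1 gives $\mathbb E[(L-N)_+\mathbf 1_A]\le1$. Also $\mathbb E[(N-L)\mathbf 1_A]\le r+\delta L\le r+1$. Hence $\mathbb E[(N-L)_+\mathbf 1_A]\le r+2$. By Markov's inequality, the algorithm is $(T,20(r+2))$-fast. It therefore suffices to consider fast algorithms.

**Lemma 4.2.** *Let $\epsilon\le1/2$ and $1\le T\le L/4$. If an algorithm is $(T,r)$-fast against watchful adversaries, then $r+3\ge\frac T2\log\lfloor L/2T\rfloor$.*

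*Proof.* Put $w=\lfloor L/2T\rfloor$, and split Bob's first $Tw$ listening steps into $T$ groups of $w$. The adversary sets all free bits to 0 and attempts one uniformly random position in each group.

For the analysis, draw all positions and outcomes in advance, and let $f$ be the number of successes. Then $\Pr[f\ge T/2]\ge1/2$. Given $M$ and the tapes, $H$ determines which heard bits were flipped. So $Q\le w^{-f}$ whenever $|H|\ge Tw$.

With probability at least $9/10-1/2-1/8>0$, we have both $f\ge T/2$ and
$$L+r\ge|H|>L+\log(1/Q)-3.$$
In such an execution $|H|\ge Tw$, and the bound follows. ∎

### 4.2 Impersonation

A little noise can make the real Alice look like an impostor whose flips sometimes fail.

**Lemma 4.3.** *Let $\epsilon\le1/2$. If an algorithm has error $\delta$ and is $(T,r)$-fast against watchful adversaries, then*
$$r+3\ge\max\Big(\frac T{4\epsilon},\ \frac{\log(1/(2\delta))}{2\epsilon}\Big).$$

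*Proof.* The adversary sets all free bits to 0 and makes no attempts in the first $L-3$ steps. Let $W$ be Bob's history at that point, including the random bits he has used. Let $S$ be the rest of the history, including $M$.

The adversary samples $S'$ from the conditional distribution of $S$ given $W$, independently of $S$ given $W$. Let $M'$ be the message in $S'$. The triples $(W,S,S')$ and $(W,S',S)$ have the same distribution. For each of Bob's tapes there are at most $2^{L-3}$ histories, so any guess of $M$ made from $W$ is right with probability at most $1/8$. In particular, $\Pr[M'=M]\le1/8$.

For the next $k=r+3$ steps, the adversary simulates a second Alice from state $S'$. She has fresh random bits and her own imaginary channel to Bob. When Bob sends, nothing is flipped on either channel. When he listens, let $u$ and $u'$ be the default bits on the real and imaginary channels. The bit he actually hears is treated as the delivered bit on both.

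Consider two strategies, which act only when Bob listens and $u\ne u'$.

- Strategy A attempts a flip. Bob hears $u'$ with probability $1-\epsilon$.
- Strategy B attempts a flip with probability $\epsilon/(1-\epsilon)$. Bob hears $u$ with probability $1-\epsilon$.

Exchanging the two Alices turns one experiment into the other. Counting only outputs made by step $L+r$,
$$\Pr_B[\text{Bob outputs }M,\ M\ne M']=\Pr_A[\text{Bob outputs }M',\ M\ne M']\le\delta.$$
So under B, Bob outputs $M$ in time with probability at most $1/8+\delta$.

Strategy B makes at most $2\epsilon k$ attempts in expectation. If $k<T/(4\epsilon)$, it exceeds $T$ attempts with probability at most $1/2$. Cutting it off at $T$ attempts then leaves Bob a success probability of at most $1/2+1/8+\delta<9/10$, a contradiction.

For the second bound, use A and draw the outcome of a possible attempt in each of the $k$ steps beforehand. With probability $(1-\epsilon)^k$, independently of all other random choices, all these outcomes are successes. Bob and the second Alice then perform a noiseless execution on the uniform message $M'$. He outputs $M'\ne M$ with probability at least $9/10-1/8>1/2$. Therefore $2\delta\ge(1-\epsilon)^k\ge2^{-2\epsilon k}$. ∎

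### 4.3 The Double Logarithm

The next theorem is our main lower bound.

**Theorem 4.4.** *Let $0<\epsilon<1$, and let $1\le k\le L$ be an integer with $(1-\epsilon)^{2k}\ge\sqrt\delta$. Suppose an algorithm has error $\delta$ and is $(0,r)$-fast against omniscient adversaries.*

1. *If $L/k$ exceeds a suitable absolute constant, then $2r+3\ge\frac k{16}\lfloor\log\log(L/k)\rfloor$.*
2. *If the algorithm is rigid, then $2r+2\ge k\log(L/k)$.*

Put $n=L+r$. In an execution without flips, give each of the first $n$ steps one of six *types*:

- Bob sends 0, or Bob sends 1;
- the step is silent and Bob hears 0, or it is silent and he hears 1;
- Bob listens and Alice sends;
- Bob has terminated.

A *change* is an index $t<n$ such that steps $t$ and $t+1$ have different types. Call a message *weak*, for given tapes, if some $2k$-adversary makes Bob output a different message with probability at least $\sqrt\delta$. The next two lemmas use the hypotheses of Theorem 4.4.

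**Lemma 4.5.** *For some choice of tapes, there is a set $\mathcal M$ of more than $2^{L-1}$ messages that are not weak and have the following property. Each has an execution without flips, with at most $2r+3$ changes, in which Bob outputs it by step $n$. For a rigid algorithm, these executions have at most $2^{r+1}$ distinct type sequences.*

*Proof.* An omniscient adversary can attack whenever the message is weak. So $\Pr[M\text{ is weak}]\le\sqrt\delta\le1/100$.

Now consider the adversary that makes no attempts and chooses free bits uniformly at random. Let $b$ be the number of steps in which Bob sends, and $s$ the number of silent runs that begin before he terminates. He hears the free bit of each such run, so $Q=2^{-s}$. If he terminates by step $n$, then $|H|\le n-b$.

Apply Lemma 4.1 with $a=2$. With probability at least $9/10-1/4-1/100>1/2$, the message is not weak, Bob outputs it by step $n$, and $b+s\le r+1$. Fix tapes for which this probability exceeds $1/2$. Let $\mathcal M$ be the set of messages that have such an execution.

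Every change borders a step in which Bob sends, an end of one of the $s$ silent runs, or Bob's termination. So there are at most $2b+2s+1\le2r+3$ changes. For a rigid algorithm, the type sequence is determined by the $b$ bits that Bob sends and the $s$ free bits. ∎

Fix these tapes, and fix one such execution for each message in $\mathcal M$.

**Lemma 4.6.** *Let $k\le m\le n$. At most $2^n/V(m,k)$ messages of $\mathcal M$ share any given type sequence on the last $m$ steps.*

*Proof.* Assign each message a word in $\{0,1\}^n$, whose $t$-th bit is what Bob hears in step $t$, or 0 if he is not listening. Suppose that messages $M\ne M'$ share the given type sequence. Suppose also that their words agree in the first $n-m$ positions and differ in at most $2k$ others. Because the types agree, the words differ only at steps in which Alice sends and Bob listens in both executions.

Give Alice the message $M$. Let the adversary use the free bits of the execution for $M$, and attempt a flip wherever the words differ. Suppose all attempts succeed. We claim that Alice sees her execution for $M$, while Bob sees his execution for $M'$.

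This holds for the first $n-m$ steps, because Bob's two histories coincide there. In each later step, Bob takes the same action in the two executions, since the types agree. By induction, both players therefore act as in the execution for $M$. Alice does not hear the flips, because she is sending when they occur. The flips do not affect later default bits, because a new silent run starts with a free bit. Bob thus hears exactly the word of $M'$, which proves the claim.

Bob outputs $M'$ with probability at least $(1-\epsilon)^{2k}\ge\sqrt\delta$. This makes $M$ weak, a contradiction. Hence the sets obtained from the words by altering at most $k$ of their last $m$ positions are disjoint. Each has $V(m,k)$ elements. ∎

*Proof of Theorem 4.4.* For part 2, take $m=n$. The two lemmas give $2^{L-1}\le2^{r+1}\cdot2^n/V(n,k)$. Hence $2r+2\ge\log V(n,k)\ge k\log(L/k)$.

For part 1, let $J=\lfloor\log\log(L/k)\rfloor$ and $m_j=k2^{2^j}$ for $0\le j\le J$. Then $m_J\le n$. We may assume $r\le kJ$, since otherwise we are done.

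For $n-m_J<t<n$, let the *scale* of $t$ be the least $i$ with $n-t<m_i$. Give a change of scale $i$ the weight $2^{i+1}$. Let $W_j$ be the total weight of the changes of scale at most $j$. It depends only on the types of the last $m_j$ steps.

A type sequence is specified by its last entry and, at each change, by one of five choices for the earlier type. At most $m_i$ indices have scale $i$. Summing over all type sequences of length $m_j$,
$$\sum2^{-W_j}\le6\prod_{i\le j}\big(1+5\cdot2^{-2^{i+1}}\big)^{m_i}\le6\exp\Big(5k\sum_{i\ge0}2^{-2^i}\Big)\le2^{10k}.$$
So at most $2^{10k+k2^{j-1}}$ sequences have $W_j\le k2^{j-1}$. Since $V(m_j,k)\ge2^{k2^j}$, Lemma 4.6 shows that at most
$$2^{L+r+10k-k2^{j-1}}\tag{4}$$
messages of $\mathcal M$ have $W_j\le k2^{j-1}$.

If $J$ is large, then $2^{j-1}\ge2J+10$ for all $J/2\le j\le J$, so (4) is at most $2^{L-J}$. Since $J2^{L-J}<|\mathcal M|$, some message has $W_j>k2^{j-1}$ for all these $j$ at once.

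A change of scale $i$ contributes at most $2^{i+1}\sum_{j\ge i}2^{-j}=4$ to $\sum_j2^{-j}W_j$. For this message, therefore,
$$\frac{kJ}4\le\sum_{J/2\le j\le J}2^{-j}W_j\le4(2r+3).\qquad∎$$

## 5 Rigid Algorithms and Watchful Adversaries

The two remaining algorithms are simplifications of Algorithm 1. Alice sends $L$, and then all of $M$ as one burst with its report. The players run a single stage with $x=M$ and no tests, and finish with DONE as before. Colours and corrections in epoch $s$ are padded to exactly $2^sd$ bits.

### 5.1 A Rigid Algorithm

Take $\ell=\max(64,\lceil\log(L/d)\rceil)$ and start at epoch $\lceil\log\ell\rceil$, so that Bob always sends his fingerprint over the link. The algorithm is deterministic. Without flips, the first epoch succeeds and all message lengths are fixed, so it is rigid.

The proofs of Lemmas 3.1 and 3.5 apply, and give error at most $\delta$. Let $S$ be the last epoch. Either $S$ is the starting epoch, or Bob's copy has more than $t_{S-1}$ errors. So $2^Sd\le2d\ell+2\log V(L,2T)$. The proof of Lemma 3.6 now gives overhead
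$$O(\Phi+d\ell)=O\big(\Phi+\kappa\log(2+L/\kappa)\big).$$

### 5.2 An Algorithm for Watchful Adversaries

Start at epoch 0 and replace $F$ by a standard polynomial fingerprint. After finding a candidate, Bob draws a fresh uniform $\alpha\in GF(2^d)$. He sends $\alpha$ and the value at $\alpha$ of the polynomial whose coefficients are the bits of $\hat x$. Alice compares this with the value for $M$.

Against a watchful adversary, $\alpha$ is independent of $\hat x$. A wrong candidate therefore passes with probability at most $L2^{-d}$. There are at most $\log L+2$ epochs. Adding the probability of a packet error gives total error at most $\delta$.

Epoch $s$ sends $O(2^sd)$ bits, and the last epoch $S$ satisfies $2^Sd\le d+2\log V(L,2T)$. The proof of Lemma 3.6 gives overhead $O(\Phi+\kappa)$.

### 5.3 Proof of Theorem 1.1

The upper bounds are Theorem 3.7 and Sections 5.1 and 5.2.

Lemma 4.3 gives $r=\Omega(\kappa+T/\epsilon)$. Its additive constant is absorbed because $\kappa\ge\log L$ is large. Lemma 4.2 gives $r=\Omega(T\log(2+L/T))$ when $T\le L/4$. For larger $T$, that expression is $O(T)$. So $r=\Omega(\Phi+\kappa)$ for watchful adversaries, and hence also for omniscient ones.

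Next take $k=\lfloor\kappa/8\rfloor$, so that $(1-\epsilon)^{2k}\ge2^{-4\epsilon k}\ge\sqrt\delta$. If $L/k$ exceeds a large absolute constant, Theorem 4.4 supplies the remaining terms in parts 1 and 2. Otherwise those terms are $O(\kappa)$. The argument after Lemma 4.1 transfers all the lower bounds to expected time. ∎

Theorem 4.4 does not need $\epsilon\le1/2$. For any fixed $\epsilon\in(0,1)$ and $\delta\le1/L$, it applies with $k=\Theta(\log L)$. The overhead against omniscient adversaries at $T=0$ is therefore $\Omega(\log L\log\log L)$, however close the fixed failure probability is to 1.

## 6 Conclusion

Unreliable flips make it possible to send a message past an unknown amount of noise with neither privacy nor randomness. For $\epsilon\le1/2$, $\delta\le1/L$ and large $L$, we have determined the optimal overhead on a half-duplex channel up to absolute constants. For fixed $\epsilon$ and $\delta=1/L$, guarding against an omniscient adversary costs $\Theta(\log L\log\log L)$ extra steps even when no bit is flipped.

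Three questions remain. First, what is the optimal overhead for constant $\delta$? Our attack in Lemma 4.6 tries only once, and an adversary that retries after failures may force a larger overhead than that argument can show. Second, can the bounds be attained in polynomial time? This would require efficient versions of our colourings and codes, and of the function in Lemma 2.1. Third, what are the exact leading constants when $T$ is proportional to $L$?
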